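# Anonymity for Continuous Data Publishing: When Comparing Releases in Pairs Is Exact

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a growing table is published repeatedly, a recipient can compare the releases and rule out records that appear to match a person. Fung, Wang, Fu and Pei determined exactly how many records can be ruled out from two globally recoded releases. We study the same model with any number of releases. We give a closed formula, built from pairs of releases, that is exact for all data if and only if the sequence of generalizations avoids one pattern, which we call a *conflict*. Whenever a conflict is present, some data set passes every pairwise check at level $k$ although one person is uniquely identified. For every fixed menu of full-domain generalizations, with the taxonomies in the input, we obtain a dichotomy: either the formula is always exact, or detection is NP-complete for five releases and no check on boundedly many releases at a time is exact. We also classify the complexity of detection for every fixed number of releases and attributes.

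## 1. INTRODUCTION

A table is $k$-anonymous [12] if every published value of the quasi-identifier (QID) is shared by at least $k$ records. This guarantee concerns one table. When several versions of the data are available, many of the records that match a person may be impossible to reconcile with the other versions. The person is protected only by the records that remain.

### 1.1 The Publishing Model

We use the model of Fung, Wang, Fu and Pei [8]. At time $j=1,\dots,n$, the data holder receives a possibly empty set $D_j$ of records and publishes a generalization $R_j$ of $D_1\cup\dots\cup D_j$. Records are never changed or deleted, and sensitive values are published unmodified. The attacker knows the QID and timestamp of a target. A record is *cracked* if the attacker can exclude it from the target's candidates.

For $n=2$, Theorems 4.2–4.5 of [8] give the exact number of cracked records. For larger $n$, Section 7.1 of [8] argues informally that attacks on two releases, together with two ways of composing them, are sufficient.

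### 1.2 An Attack on Three Releases

The following example shows that they are not sufficient.

**EXAMPLE 1.1.** In month 1, a hospital admits five French lawyers with flu. In month 2 it admits nobody. In month 3 it admits five French doctors with flu, five British lawyers with flu, and Alice, a French lawyer with HIV. Table 1 shows its releases.

**Table 1: Three 5-anonymous releases**

| Release | Birthplace | Job | Disease | Copies |
|---|---|---|---|---|
| $R_1$ | France | ANY | Flu | 5 |
| $R_2$ | ANY | Lawyer | Flu | 5 |
| $R_3$ | France | Lawyer | Flu | 5 |
| | France | Lawyer | HIV | 1 |
| | France | Doctor | Flu | 5 |
| | UK | Lawyer | Flu | 5 |

Alice matches six records of $R_3$, and no two releases crack any of them. Given $R_1$ and $R_3$, the early patients could be the French doctors. Given $R_2$ and $R_3$, they could be the British lawyers. The three releases together show that the early patients are the French lawyers with flu. So Alice has HIV. ∎

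Here two attributes were shown separately and then jointly. We prove that, in a precise form, this is the only way in which pairwise analysis can fail.

### 1.3 Contributions

We answer three questions.

- *How many records can be cracked from $n$ releases?* We give a closed formula and prove that it is exact for all data if and only if the generalizations have no conflict. Two releases never have a conflict, so Theorems 4.2–4.5 of [8] are the case $n=2$ (Section 4).

- *Can a better algorithm handle conflicts?* Not in general, unless P = NP. A fixed menu of full-domain generalizations either never produces a conflict, or makes it NP-hard to distinguish anonymity $1$ from anonymity $k$. For fixed numbers $n$ of releases and $d$ of QID attributes, detection is polynomial if $n\le2$, $d=1$ or $(n,d)=(3,2)$, and NP-complete otherwise. In the hardness results, the attribute domains are part of the input (Section 5).

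- *Can the data holder guarantee anonymity against all releases together?* Restricted to conflict-free generalizations, the top-down search of [8] does so in polynomial time, provided that each nonempty increment has at least $k$ records (Section 6).

## 2. RELATED WORK

[8] is the closest work. Generators, crack sizes and the two-release formulas come from it, and our Lemma 4.1 restates its "3-hop transitivity". Our contribution concerns three or more releases.

[3] studies inference across versions of an incrementally published table. [11] treats multiple releases with local recoding and added records. [13] protects re-published data by keeping fixed the set of sensitive values that accompanies each record. [14] shows that checking a form of $k$-anonymity for relational views is hard in general. We instead ask which sequences of generalizations admit an exact pairwise analysis.

[2] and [1] prove, for relations and for bags respectively, that pairwise consistency implies global consistency exactly on acyclic schemas. [1] also shows that bag consistency is polynomial on each fixed acyclic schema and NP-complete on every other. [7] gives sharp cell bounds for decomposable marginals. These results concern one static table, and they are the model for our statements. For a growing table the boundary is different. The schema $\{A\},\{B\},\{A,B\}$ is acyclic, yet it gives both Example 1.1 and NP-hardness. Our tractable menus correspond to the *hierarchical* queries known from probabilistic databases [4]. The proof of Lemma 4.2 adapts the running intersection property [2] and directional consistency [6].

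[10] and [5] prove the hardness of existence and entry problems for three-way tables with given two-way marginals. Hardness in the case $(n,d)=(3,3)$ of Theorem 5.2 is essentially their result, and our colouring gadgets are tables of this kind.

## 3. PROBLEM STATEMENTS

Each of the $d$ QID attributes has a *taxonomy*, a rooted tree whose leaves are the domain values and whose internal nodes have at least two children. We identify a node with the set of leaves below it. A *cut* is a set of nodes that meets every root-to-leaf path once. A *format* consists of one cut per attribute; this is global recoding. A *schedule* is a public sequence $F_1,\dots,F_n$ of formats.

A format partitions the QID values into *classes*, each a product of cut nodes. We write $[q]_j$ for the class of $q$ under $F_j$. A format, or a release in that format, *opens* a node $v$ if $v$ is a proper ancestor of a cut node. Thus it separates two leaves under different children of $v$ exactly when it opens $v$.

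A *history* is a finite multiset of records $(q,\sigma,t)$, with QID $q$, sensitive value $\sigma$ and timestamp $t\in\{1,\dots,n\}$. The number of sensitive values is unrestricted. Release $R_j$ is the multiset of pairs $([q]_j,\sigma)$ over the records with $t\le j$. The copies of $([q]_j,\sigma)$ in $R_j$ form a *group*, of size $g_j(q,\sigma)$.

### 3.1 Crack Size and Conflicts

A *generator* of tables $R_1,\dots,R_n$ is any history that produces them. A *target* is a pair $P=(q,t)$. It is *matching* if $R_j$ has a record in $[q]_j$ for every $j\ge t$. Every individual in the data is a matching target.

**DEFINITION 3.1 (CRACK SIZE).** Let $\mathrm{sur}(P,\sigma)$ be the largest number of copies of $(q,\sigma,t)$ in a generator. For $j\ge t$, the group $([q]_j,\sigma)$ has *crack size* $g_j(q,\sigma)-\mathrm{sur}(P,\sigma)$. The *anonymity* of $P$ is $\mathrm{An}(P)=\sum_\sigma \mathrm{sur}(P,\sigma)$. ∎

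For $n=2$, the cases $(t,j)=(1,1),(1,2),(2,2)$ are the F-, C- and B-attacks of [8]. The B-attack considers only timestamps, which is equivalent because a record with timestamp 2 can take any QID in its class.

A generator can be chosen independently for each sensitive value. Hence $\mathrm{An}(P)$ is also the largest number of records with $P$'s QID and timestamp in a single generator.

**DEFINITION 3.2 (CONFLICT).** A *conflict* consists of nodes $a,b$ of two different attributes and times $s<i<j$ such that

1. $F_s$ opens $a$ but not $b$;
2. $F_i$ opens $b$, and no $F_l$ with $s<l<j$ opens $a$;
3. $F_j$ opens both $a$ and $b$. ∎

Conflicts do not depend on the data and can be found in polynomial time. It is immediate that a schedule is conflict-free in each of these cases:

- $n\le2$ or $d=1$.
- Each node is opened during an interval of consecutive releases. For example, some attributes become steadily finer while the others become steadily coarser.
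- Of any two formats used, one generalizes the other.

### 3.2 Two Problems

**DEFINITION 3.3 (DETECTION).** Given the taxonomies, the schedule, the releases of some history listed record by record, a list of targets and an integer $k$, decide whether every listed target has anonymity at least $k$. ∎

Detection is in NP, with one generator per target as the certificate. A data holder would list the individuals in the data. For fixed $n$, one can also cover all matching targets in polynomial time by enumerating tuples of published classes, as [8] does for $n=2$.

**DEFINITION 3.4 (ANONYMIZATION).** Given the history, $F_1,\dots,F_{n-1}$ and $k$, choose $F_n$ so that every individual in the data has anonymity at least $k$. ∎

## 4. DETECTION

For $i<j$, the *block* $\mathrm{Blk}_{ij}(q)$ is obtained by taking, in each attribute, the more general of the nodes of $[q]_i$ and $[q]_j$.

**LEMMA 4.1.** For fixed $i<j$, the blocks partition the QID values, and each class of $F_i$ or $F_j$ lies in one block.

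PROOF. In each attribute, keep those nodes of the two cuts that have no proper ancestor in either cut. Every root-to-leaf path contains exactly one of them, so they form a cut that generalizes both. The blocks are the classes of the resulting format. □

The *slack* $\Delta_{ij}(q,\sigma)$ is the number of $\sigma$-records of $R_j$ in $\mathrm{Blk}_{ij}(q)$ minus the corresponding number for $R_i$. In any generator, it equals the number of $\sigma$-records in the block with timestamp in $(i,j]$. Call tables in the formats $F_1,\dots,F_n$ *pairwise consistent* if all their slacks are nonnegative. This is necessary for them to have a generator.

For $P=(q,t)$, define

$$\mathrm{pw}(P,\sigma)=\min\Big\{\min_{j\ge t} g_j(q,\sigma),\ \min_{i<t\le j}\Delta_{ij}(q,\sigma)\Big\},\tag{1}$$

where the second inner minimum is omitted if $t=1$. In any generator, each term counts a set of records that includes all copies of $(q,\sigma,t)$. Therefore $\mathrm{sur}\le\mathrm{pw}$.

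The releases *pass the pairwise test at level $k$* if $\sum_\sigma\mathrm{pw}(P,\sigma)\ge k$ for every matching target $P$. Because of the terms $g_j$, such releases are all $k$-anonymous.

### 4.1 Schedules Without a Conflict

The key step is that a published record can be followed through all later releases.

**LEMMA 4.2.** Let the schedule be conflict-free and the tables pairwise consistent. If $R_s$ contains a $\sigma$-record, then there is a QID $q$ with $g_j(q,\sigma)\ge1$ for every $j\ge s$.

PROOF. Start with any $q$ in the class of that record. Suppose that $j>s$ and $g_l(q,\sigma)\ge1$ for $s\le l<j$. We modify $q$ so that this also holds for $l=j$.

For an attribute $A$, let $\ell_l(A)$ be the depth of the $A$-node of $[q]_l$. Then $F_l$ opens the ancestor of $q[A]$ at depth $\delta$ exactly when $\ell_l(A)>\delta$. For $s\le l<j$, put
$$w_l(A)=\min\{\ell_l(A),\ell_j(A)\}.$$

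*Claim: one of $w_s,\dots,w_{j-1}$ dominates all the others coordinatewise.*

We scan these vectors backwards. Suppose that $w_i$, with $p<i<j$, dominates $w_{p+1},\dots,w_{j-1}$. It suffices to show that $w_p$ and $w_i$ are comparable. If they are not, there are attributes $A\ne B$ with
$$w_p(A)>w_i(A),\qquad w_p(B)<w_i(B).$$
Let $a$ be the ancestor of $q[A]$ at depth $w_i(A)$, and let $b$ be the ancestor of $q[B]$ at depth $w_p(B)$.

The first inequality shows that $F_p$ and $F_j$ open $a$. For $p<l<j$ we have $w_l(A)\le w_i(A)<\ell_j(A)$. Hence $\ell_l(A)=w_l(A)\le w_i(A)$, and $F_l$ does not open $a$.

The second inequality shows that $F_i$ and $F_j$ open $b$. It also gives $w_p(B)<\ell_j(B)$, so $\ell_p(B)=w_p(B)$, and $F_p$ does not open $b$. Thus $a,b$ and $p<i<j$ form a conflict. This contradiction proves the claim.

Let $w_i$ be the dominating vector. Since $g_i(q,\sigma)\ge1$ and $\Delta_{ij}(q,\sigma)\ge0$, the table $R_j$ has a record $(c,\sigma)$ with $c\subseteq\mathrm{Blk}_{ij}(q)$. The $A$-node $v_A$ of this block is the ancestor of $q[A]$ at depth $w_i(A)$. We define $q'$ one attribute at a time.

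- If $\ell_j(A)=w_i(A)$, then $v_A$ is in the cut of $F_j$, so $c[A]=v_A$. Keep $q'[A]=q[A]$.
- If $\ell_j(A)>w_i(A)$, then domination gives $\ell_l(A)\le w_i(A)$ for all $s\le l<j$. None of these formats separates leaves below $v_A$. Let $q'[A]$ be any leaf in $c[A]\subseteq v_A$.

Then $[q']_l=[q]_l$ for $s\le l<j$, and $[q']_j=c$. □

**LEMMA 4.3.** Under a conflict-free schedule, pairwise consistent tables have a generator.

PROOF. We use induction on the total size of the tables. Empty tables have the empty generator. Otherwise, choose a sensitive value $\sigma$ that occurs, and let $R_s$ be the first table containing it. Take $q$ from Lemma 4.2, and delete one copy of $([q]_j,\sigma)$ from each $R_j$ with $j\ge s$.

If $s\le i<j$, both tables lose one record from the same block, so their slacks are unchanged. If $i<s$, then $R_i$ has no $\sigma$-record, so its slacks for $\sigma$ are still nonnegative. Other sensitive values are unaffected. By induction the smaller tables have a generator, and we add $(q,\sigma,s)$ to it. □

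**LEMMA 4.4.** Under any schedule, $\mathrm{sur}((q,t),\sigma)\ge\mu$ if and only if $\mu$ copies of $([q]_j,\sigma)$ can be deleted from every $R_j$ with $j\ge t$, and the resulting $n$ tables have a generator.

PROOF. Remove $\mu$ copies of $(q,\sigma,t)$ from a generator of the original tables, or add them to a generator of the reduced tables. □

**THEOREM 4.1.** Let the schedule be conflict-free, of any length. For every history, target $P=(q,t)$ and sensitive value $\sigma$,
$$\mathrm{sur}(P,\sigma)=\mathrm{pw}(P,\sigma).$$
Thus, for each $j\ge t$, the group $([q]_j,\sigma)$ has crack size exactly $g_j(q,\sigma)-\mathrm{pw}(P,\sigma)$. Detection takes polynomial time, even when $n$ and $d$ are part of the input.

PROOF. Let $\mu=\mathrm{pw}(P,\sigma)$. The deletions in Lemma 4.4 are possible because $\mu\le g_j(q,\sigma)$ for $j\ge t$. They change only the slacks $\Delta_{ij}(q,\sigma)$ with $i<t\le j$. Each of these decreases by $\mu$ and remains nonnegative by (1). Lemmas 4.3 and 4.4 give $\mathrm{sur}\ge\mu$, and the reverse inequality always holds. All nonzero terms of (1) can be tabulated by $O(n^2)$ grouping passes over the releases. □

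*Remarks.* For $n=2$ and $t=1$, formula (1) is $\min(g_1,g_2)$, which gives Theorems 4.2 and 4.3 of [8]. For $t=2$, the crack size is $\max(0,g_2-\Delta_{12})$, which is Theorem 4.4 of [8]. The number of uncracked records does not depend on the release $j$, which extends Theorem 4.5 of [8].

Each attack in Section 7.1 of [8], including the composed attacks, leaves in a group the minimum of some of the terms $g_j$ with $j\ge t$ and $\Delta_{it}$ with $i<t$. Formula (1) is therefore at least as strong. Its additional terms, with $i<t<j$, are needed even when there is no conflict.

**EXAMPLE 4.1.** The only QID attribute is Birthplace, which $R_1$ and $R_3$ show and $R_2$ suppresses. Let $D_1$ contain five French flu patients. Let $D_2$ contain five British flu patients and Alice, who is French and has HIV. Let $D_3$ be empty. For Alice and Flu, we have $g_2=10$, $g_3=5$ and $\Delta_{12}=5$, but $\Delta_{13}=0$. Only the last term shows that Alice does not have flu. ∎

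### 4.2 Schedules With a Conflict

Call $(q,t)$ and $(q',t')$ *equivalent* if $t=t'$ and $[q]_j=[q']_j$ for all $j\ge t$. Equivalent targets have the same values of $\mathrm{sur}$, since one can replace the other in any generator. By Lemma 4.1, they also have the same values of $\mathrm{pw}$.

The next lemma amplifies a small example while protecting every other target.

**LEMMA 4.5 (PADDING).** Fix any schedule and $k\ge2$. Let $H$ be a history with one sensitive value $\sigma$ and with QIDs in a product set $Q=\prod_A Q_A$. Let $P=(q,t)$ with $q\in Q$. One can construct a history of at most $k(|H|+n|Q|)$ records, including an individual $P$, such that:

1. $\mathrm{An}(P)=1+(k-1)\,\mathrm{sur}_H(P,\sigma)$;
2. every matching target not equivalent to $P$ has anonymity at least $k$;
3. if $\mathrm{pw}_H(P,\sigma)\ge1$, the releases pass the pairwise test at level $k$.

The subscript $H$ refers to the releases of $H$.

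PROOF. Take the union of the following parts, giving each part its own sensitive value:

- $k-1$ parts that are copies of $H$;
- one part consisting of a single record with QID $q$ and timestamp $t$;
- for each $(q',t')\in Q\times\{1,\dots,n\}$ not equivalent to $P$, a part of $k$ records with QID $q'$ and timestamp $t'$.

For a part of the second or third kind, the releases determine the timestamp and all the classes of its records. The second kind therefore contributes 1 to $\mathrm{An}(P)$, and the third contributes 0. This proves item 1.

Let $(q'',t')$ be a matching target. For each $A$, take the deepest $A$-node among the classes $[q'']_j$ with $j\ge t'$. That node occurs in a published record, so it contains a value $q'[A]\in Q_A$. Then $q'\in Q$, and $(q',t')$ is equivalent to $(q'',t')$. The parts of the third kind now give item 2.

For item 3, the first two kinds contribute at least $k$ to the pairwise sum of $P$. Targets not equivalent to $P$ are covered by item 2 and $\mathrm{sur}\le\mathrm{pw}$. □

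**THEOREM 4.2.** If the schedule has a conflict, then for every $k\ge2$ there is a history whose releases pass the pairwise test at level $k$ and in which some individual has anonymity 1. Hence formula (1) is exact for all histories if and only if the schedule is conflict-free.

PROOF. Let $a,b,s,i,j$ be a conflict. Choose leaves $a_0,a_1$ under different children of $a$, and leaves $b_0,b_1$ under different children of $b$. Fix a value in every other attribute, and let $q_{xy}$ be the QID with values $a_x,b_y$. Put
$$H=\{(q_{00},\sigma,s),\ (q_{01},\sigma,j),\ (q_{10},\sigma,j)\},\qquad P=(q_{00},j).$$

We first show that $\mathrm{pw}_H(P,\sigma)\ge1$. Clearly $g_l(q_{00},\sigma)\ge1$ for $l\ge j$. Consider $p<j\le l$. If $p<s$, then $\Delta_{pl}(q_{00},\sigma)$ counts the first record of $H$. If $s\le p<j$, then $F_p$ does not open both $a$ and $b$. So $\mathrm{Blk}_{pl}(q_{00})$ contains $q_{01}$ or $q_{10}$, and the slack counts one of the other two records.

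Next we show that $\mathrm{sur}_H(P,\sigma)=0$. By the sizes of the releases, any generator has one record with timestamp $s$ and two with timestamp $j$. By $R_j$, it has one record in each of the three distinct classes $[q_{00}]_j$, $[q_{01}]_j$ and $[q_{10}]_j$.

The early record lies in $[q_{00}]_s$, which is disjoint from $[q_{10}]_j$ because both formats open $a$. It also lies in $[q_{00}]_i$, which is disjoint from $[q_{01}]_j$ because both formats open $b$. It is therefore the only record in $[q_{00}]_j$, and no record with timestamp $j$ has QID $q_{00}$.

Lemma 4.5 now gives the required history. The last statement follows with Theorem 4.1. □

## 5. COMPLEXITY OF DETECTION

Call a family of detection instances *gap-hard* if, for every fixed $k\ge2$, it is NP-hard to distinguish the following cases:

- every matching target has anonymity at least $k$;
- some individual in the data has anonymity 1.

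We require this even when the true history is supplied and the releases pass the pairwise test at level $k$. Detection is NP-complete on a gap-hard family.

### 5.1 The Source of Hardness

In three-dimensional matching, we are given disjoint *parts* $X,Y,Z$ of equal size and a set $T\subseteq X\times Y\times Z$. A *perfect matching* is a subset of $T$ covering each element once. Deciding whether one exists is NP-complete [9]. Our reductions must output a true history, so we need a variant in which one matching is already known. The proof uses a ring gadget in the style of [9].

**LEMMA 5.1.** Given $T$, a perfect matching $M_0$ and a triple $e^*\in T$, it is NP-hard to decide whether some perfect matching contains $e^*$.

PROOF. Take an ordinary instance with elements $x_l,y_l,z_l$, indexed modulo $m$. For each $l$, add six new elements, forming two new triples $e'_l=(x'_l,y'_l,z'_l)$ and $e''_l=(x''_l,y''_l,z''_l)$. Also add
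$$(x_l,y'_l,z''_l),\qquad(x''_l,y_l,z'_l),\qquad(x'_l,y''_{l+1},z_l).$$
The displayed triples form a perfect matching $M_0$. Let $e^*=e'_1$.

Each new element lies in exactly two triples. A perfect matching containing $e'_l$ omits $(x'_l,y''_{l+1},z_l)$, so it contains $e''_{l+1}$. It then omits $(x_{l+1},y'_{l+1},z''_{l+1})$, so it contains $e'_{l+1}$. Thus a perfect matching containing $e^*$ consists of all the $e'_l$ and $e''_l$, together with a perfect matching of the original instance. Conversely, every such union is a perfect matching. □

For fixed $d$, gap-hardness follows once we map $(T,M_0,e^*)$, in polynomial time, to a history $H$ with one sensitive value and a target $P=(q,1)$ such that

$$P\text{ is matching, and }\ \mathrm{sur}_H(P,\sigma)\ge1\iff\text{some perfect matching contains }e^*.\tag{2}$$

Indeed, a matching target with timestamp 1 has $\mathrm{pw}_H\ge1$. Lemma 4.5 applies with $Q$ the product of the sets of values used, which has polynomial size.

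*Remarks.* The padded history has $N\le kp$ records, where $p$ is polynomial in $|T|$ and independent of $k$. Taking $k=p^{\lceil1/\varepsilon\rceil}$ shows that the gaps below also hold with $k\ge N^{1-\varepsilon}$, for any fixed $\varepsilon>0$.

Number the parts $1,2,3$, and let $x^*$ be the element of $e^*$ in part 1. Colour the pairs $(e,w)$, where $w\in e\in T$, with colours $1,2,3$, read cyclically. A colouring is *legal* if:

- the three pairs of each triple have different colours;
- each element of part $p$ has colour $p$ on one of its pairs and colour $p+1$ on all the others.

**LEMMA 5.2.** Legal colourings correspond bijectively to perfect matchings. The matching contains $e^*$ exactly when $(e^*,x^*)$ has colour 1.

PROOF. Given a perfect matching $M$, colour $(e,w)$, for $w$ in part $p$, with $p$ if $e\in M$ and with $p+1$ otherwise. This colouring is legal.

Conversely, take a legal colouring. If a triple has colour $p+1$ in part $p$, it must have colour $p+2$ in part $p+1$. So each triple has either colour $p$ in every part $p$, or colour $p+1$ in every part $p$. By the second condition, the triples of the first kind form a perfect matching. □

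### 5.2 A Dichotomy for Menus

A data holder may draw each release from a fixed list of formats. Fix $d$ and a height for each attribute, and consider taxonomies whose leaves all lie at that depth. A *full-domain* format is a vector $F$ that cuts each attribute $A$ at depth $F(A)$. A *menu* is a set of such vectors. The taxonomies and the sequence of formats from the menu are part of the input.

Write $\wedge$ for the coordinatewise minimum. A menu is *hierarchical* if $F\wedge F''$ and $F'\wedge F''$ are comparable for all $F,F',F''$ in it. When all heights are 1, this says that for any two attributes, the sets of formats showing them are nested or disjoint.

**THEOREM 5.1.** Fix a menu.

1. If it is hierarchical, formula (1) is exact for every schedule drawn from it, and detection is polynomial.
2. If it is not hierarchical, detection is gap-hard with five releases.
3. If it is not hierarchical, then for all $r\ge1$ and $k\ge2$ there is an instance in which some individual has anonymity 1, although every matching target has anonymity at least $k$ against any $r$ of the releases.

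In part 3, anonymity against a set of releases is defined using all histories that produce those releases.

PROOF. *Part 1.* In a conflict, $F_s\wedge F_j$ is deeper than $F_i\wedge F_j$ in the attribute of $a$, and shallower in the attribute of $b$. A hierarchical menu therefore produces no conflict, and Theorem 4.1 applies.

*Setup for parts 2 and 3.* If the menu is not hierarchical, it has formats $F_a,F_b,F_{ab}$ and attributes $A\neq B$ with
$$F_b(A)<\min\{F_a(A),F_{ab}(A)\},\qquad F_a(B)<\min\{F_b(B),F_{ab}(B)\}.$$
Take a node $a$ at depth $F_b(A)$ in $A$ and a node $b$ at depth $F_a(B)$ in $B$. Of these two nodes, $F_a$ opens only $a$, $F_b$ opens only $b$, and $F_{ab}$ opens both.

Give $a$ and $b$ as many children as needed, and give all other internal nodes two children. Choose one leaf under each child of $a$ and of $b$, and fix the other attributes. A pair $(e,w)$, with $e$ a child of $a$ and $w$ a child of $b$, now names a QID. On these QIDs, $F_a$ reveals exactly $e$, $F_b$ reveals exactly $w$, and $F_{ab}$ reveals both.

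For a number $C$ of colours, repeat $F_a,F_b$ a total of $C-1$ times and end with $F_{ab}$. A set of pairs coloured with $1,\dots,C$ defines a history with one sensitive value, in which colour $c$ means timestamp $2c-1$.

In any generator of its releases, the sizes of the releases exclude even timestamps, and the last release determines the set of pairs. For $c<C$, release $R_{2c-1}$ counts the pairs of colour at most $c$ at each $e$, and $R_{2c}$ does so at each $w$. Hence every generator gives a recolouring of the same pairs that preserves the number of each colour at every $e$ and every $w$. Conversely, every such recolouring gives a generator.

*Part 2.* Take $C=3$. Let the children of $a$ be the triples and the children of $b$ be the elements. Use the legal colouring of $M_0$, and let $P=((e^*,x^*),1)$. This target is matching, because $e^*$ and $x^*$ each have a pair of colour 1 and $(e^*,x^*)$ occurs in $R_5$. The recolourings above are exactly the legal colourings. Lemma 5.2 gives (2).

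*Part 3.* Take $C=r+2$, children $e_0,e_1$ of $a$, and children $w_0,\dots,w_r$ of $b$. Give $(e_{p\bmod 2},w_p)$ colour $\max(p,1)$, and give the other pair at $w_p$ colour $p+2$. Let $H$ be the resulting history, and let $P=((e_1,w_0),1)$.

For $x=(x_0,\dots,x_r)\in\{0,1\}^{r+1}$, obtain $H_x$ by swapping the two colours at each $w_p$ with $x_p=1$. These are exactly the recolourings that preserve the even releases and the last release. The history $H_x$ contains a record with $P$'s QID and timestamp exactly when $x_0=1$.

Let $1\le c\le r+1$. A swap at $w_p$ changes the number of pairs of colour at most $c$ at $e_0$ exactly when $p\in\{c-1,c\}$. The change is $-1$ for even $p$ and $+1$ for odd $p$, and the change at $e_1$ is the opposite. With $x_{r+1}=0$, it follows that
$$H_x\text{ produces }R_{2c-1}\iff x_{c-1}=x_c.$$
All releases together force $x=0$, so $\mathrm{sur}_H(P,\sigma)=0$.

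Any $r$ releases omit some $R_{2c-1}$ with $1\le c\le r+1$. Set $x_p=1$ exactly for $p<c$. Then $H_x$ produces every other release and has $x_0=1$.

Now apply Lemma 4.5, which gives $\mathrm{An}(P)=1$. Against any $r$ releases, all $k-1$ copies of $H$ can be replaced by such an $H_x$. So $P$ and the targets equivalent to it have anonymity at least $k$ against those releases. Every other matching target has anonymity at least $k$ even against all releases. □

### 5.3 Number of Releases and Attributes

We return to arbitrary cuts, given in the input together with the taxonomies.

**THEOREM 5.2.** Fix $n$ and $d$. Detection is polynomial if $n\le2$, $d=1$ or $(n,d)=(3,2)$. In every other case it is gap-hard.

PROOF. The cases $n\le2$ and $d=1$ follow from Theorem 4.1.

*Case $(3,2)$.* By Lemma 4.4, applied for each $\mu\le|R_3|$, it suffices to decide whether three given tables have a generator. As in Lemma 4.1, the most general nodes of the three cuts form a format, and every class lies in one class $(u,v)$ of that format. We can treat each such class and each sensitive value separately, restricting the taxonomies to the subtrees at $u$ and $v$.

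If the restricted schedule is conflict-free, we test pairwise consistency and use Lemma 4.3. Otherwise, the conflict is at times $1,2,3$. By symmetry, assume that $a$ is at or below $u$ and $b$ is at or below $v$. Then $F_1,F_3$ open $u$, and $F_2,F_3$ open $v$. Each of $u,v$ belongs to one of the cuts, so $u$ is in the cut of $F_2$ and $v$ is in the cut of $F_1$.

The classes of $R_1$ thus have the form $(\alpha,v)$, and those of $R_2$ have the form $(u,\beta)$. If a class of $R_3$ meets one class of each form, the three have a common QID. So a generator exists exactly when the records of $R_1$ and of $R_2$ can each be mapped injectively to records of $R_3$ whose classes they meet, with the image of $R_1$ contained in the image of $R_2$.

This is an integral flow problem. The source sends exactly one unit through each record of $R_2$. The unit passes through a compatible record of $R_3$, which has capacity one. It then reaches the sink either directly or through a compatible record of $R_1$. Each record of $R_1$ must carry exactly one unit. Feasibility is decidable in polynomial time.

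*Case $(3,3)$.* Take the legal colouring of $M_0$. For each pair $(e,w)$ of colour $c$, create a record with QID $(e,w,c)$ and timestamp 1. Let the three releases show the three pairs of attributes. One release fixes the pairs $(e,w)$, and the others fix the colour counts at each $e$ and each $w$. The generators are therefore the legal colourings. The target $((e^*,x^*,1),1)$ is matching, and Lemma 5.2 gives (2).

*Case $(4,2)$.* Let each part have $m$ elements. Both attributes use the following taxonomy. The children of the root are the elements and an extra leaf $\star$. An element $w$ has a leaf child $w_e$ for each triple $e\ni w$, and an unused leaf if a second child is needed.

For each triple $e=(x,y,z)$, create seven records with QIDs
$$(x_e,\star),\ (x_e,x_e),\ (y_e,x_e),\ (y_e,y_e),\ (z_e,y_e),\ (z_e,z_e),\ (\star,z_e).\tag{3}$$
Call the three with equal coordinates *diagonals* and the other four *links*. For a perfect matching $M$, define $H_M$ as follows. The diagonals of triples in $M$ have timestamp 1. The links of triples outside $M$ have timestamp 2. All other records have timestamp 4.

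Let $R_1$ cut both attributes at depth 1. Let $R_2$ show the first attribute in full and suppress the second, and let $R_3$ do the reverse. Let $R_4$ show both in full. Then $R_1$ contains $(w,w)$ once for each element $w$. Each of $R_2$ and $R_3$ contains every $w_e$ once and contains $\star$ exactly $|T|-m$ times. Finally, $R_4$ lists all the records (3). None of the releases depends on $M$.

Take $H=H_{M_0}$ and $P=((x^*_{e^*},x^*_{e^*}),1)$, which is a matching target. If a perfect matching $M$ contains $e^*$, then $H_M$ shows that $\mathrm{sur}_H(P,\sigma)\ge1$.

Conversely, take any generator. By $R_4$, its QIDs are those in (3). Call a record *early* if its timestamp is at most 2. Since $|R_2|=|R_3|$, both of these releases consist of the early records. Any two consecutive records in (3) share a value $w_e$ in one attribute, and no other record has that value in that attribute. Exactly one of the two is therefore early.

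It follows that the early records of each triple are either its three diagonals or its four links. The number of occurrences of $\star$ shows that exactly $m$ triples are of the first kind. Only diagonals generalize to $(w,w)$, so $R_1$ shows that these $m$ triples cover all $3m$ elements. They form a perfect matching. If the generator has a record with $P$'s QID and timestamp, this matching contains $e^*$. This proves (2).

Every remaining case has $n\ge3,d\ge3$ or $n\ge4,d\ge2$. Before padding, add attributes that are always suppressed, and repeat the last release without new records. Neither change affects (2). □

## 6. ANONYMIZATION

Suppose that $F_1,\dots,F_{n-1}$ is conflict-free and that its releases give every individual collected so far anonymity at least $k$. Call $F_n$ *valid* if both properties hold after the $n$-th release. By Theorem 4.1, validity can be tested in polynomial time. The next theorem extends the anti-monotonicity result of [8].

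**THEOREM 6.1.** Every generalization of a valid format is valid. A valid format exists if and only if $D_n$ is empty or $|D_n|\ge k$. In that case, a valid format with no valid proper specialization can be found in polynomial time.

PROOF. A new conflict must have $j=n$, and it requires $F_n$ to open two nodes. Generalizing $F_n$ therefore creates no conflict. It also preserves every generator, so no anonymity decreases.

Let $F_n$ suppress all attributes. Every generator of the earlier releases extends by records with timestamp $n$, the sensitive values of $D_n$, and arbitrary QIDs. Earlier individuals keep their anonymity, and new individuals have anonymity exactly $|D_n|$. Together with the first statement, this proves the second.

For the third, use the top-down search of [8]. Start from full suppression, and replace a cut node by its children whenever the result is valid. By the first statement, a rejected step cannot become valid later, so each node is tested at most once. If the final format had a valid proper specialization, the first step towards it would be valid, which is impossible. □

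As in [8], this guarantee is against an attacker who considers every generator possible. It does not cover knowledge of the data distribution or of the anonymization algorithm.

## 7. CONCLUSION

For insert-only data under global recoding, the exact two-release crack sizes of [8] extend through formula (1) to precisely the conflict-free schedules. Under every other schedule, pairwise checks can accept releases that identify an individual. For full-domain menus, the hierarchical condition separates polynomial from NP-complete detection. It also separates the menus for which pairs of releases suffice from those for which no bounded number does.

Some individual schedules with a conflict are still tractable, as the flow algorithm in Theorem 5.2 shows. We leave open the complexity classification of individual schedules, and the utility cost of avoiding conflicts on real data.
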